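\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\title{Auctioning Random Generation Layer by Layer:\\
A Short Proof for the Shortfall-Penalty Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dakhil and Gupta gave an auction in which a generator sells random output in advance and compensates buyers for any shortfall. The buyers have linear values and distinct, publicly known penalties, and the output has a positive density on $(0,\infty)$. We show that their mechanism amounts to a separate second-price auction for each layer of output. This gives short, self-contained proofs of efficiency, truthfulness, individual rationality and budget balance in expectation, whenever each bid is nonnegative and below the bidder's penalty. Under their condition on the bids, with one misprint corrected, we recover their allocation formula, their payment formula and, under their additional convexity hypothesis, their profit bound.
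\end{abstract}

\section{Introduction}
A wind or solar plant that sells a day ahead promises energy it may not have. One way to make such a promise acceptable is to attach a penalty to each undelivered unit. The plant must then decide how much to promise each buyer, whom to curtail when output is low, and what to charge so that buyers reveal what the energy is worth to them.

Dakhil and Gupta \cite{DG} answered these questions for a generator facing $N$ load serving entities (LSEs) with linear values and known, distinct penalties. Under a regularity condition on the bids, they obtained an explicit mechanism that is efficient, truthful, individually rational and budget balanced in expectation. The purpose of this paper is to give a simpler proof of that result, including all of its formulas.

The idea is to picture the output as a stack of thin layers. The layer at height $t$ is missing with probability $F(t)$, where $F$ is the distribution function of the output. Promising it to an LSE with value $c_i$ and penalty $\pi_i$ is therefore worth $c_i-\pi_iF(t)$. Give each layer to the LSE for which this score is highest, provided it is positive, and charge the expected penalty plus the second-highest score. The four properties then hold layer by layer, and the formulas of \cite{DG} are lengths and areas in the graph of the scores.

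\subsection{Prior Work}
Three lines of work bear on the argument.

{\it Auctions for random generation:} The only earlier proof of the result that we know is the one in \cite{DG}. It computes the expected cost of shortfall, proves that it is convex, differentiates it, and solves the optimality conditions. It then proves monotonicity of the allocation, evaluates Myerson's payment integral \cite{Myerson} by parts, and uses a second convexity lemma to bound surplus and profit. The closest other work is by Dahlin and Jain \cite{DJ}, who treat unit-demand buyers and integer output. Their expected utility of a buyer at a given rank is a discrete version of our score. In their model the ranks interact, because each buyer takes at most one; their payments split into three cases, and they do not pursue budget balance. Singhal, Mitridati and Romao \cite{SMR} study a different two-stage problem, in which producers report their forecast distributions.

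{\it Selling supply by reliability:} Dividing uncertain supply into tranches of decreasing reliability is the idea behind the priority service of Chao and Wilson \cite{CW} and the interruptible contracts of Tan and Varaiya \cite{TV}. Bitar et al.\ \cite{Bitar} apply it to wind. Assigning each slice to the best of several affine functions of a probability is the screening-curve method of capacity planning \cite{Stoft}. We borrow both ideas.

{\it Second-price payments:} Our truthfulness argument is Vickrey's \cite{Vickrey}, and the payment is an instance of the Clarke--Groves rule \cite{Clarke,Groves}.

What this paper adds is the observation that the mechanism of \cite{DG} splits exactly into independent single-item auctions. As a result, the proof takes no derivatives and needs no optimality conditions, duality or Myerson's lemma. Its one analytic tool is the exchange of an expectation and an integral. No result from the works above is assumed.

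\subsection{Organization of the Paper}
Section~\ref{sec:pf} sets up the market and the layers. The allocation is derived in Section~\ref{sec:alloc}, and payments, surplus and profit in Section~\ref{sec:price}. Section~\ref{sec:ex} works through an example and Section~\ref{sec:con} concludes. Two short appendices evaluate the areas that give the payment formula and the profit bound.

\section{Problem Formulation}\label{sec:pf}
The model is that of \cite{DG}. The output $w\ge0$ has a density $f$ that is positive on $(0,\infty)$. Its distribution function $F$ is thus a continuous increasing bijection from $[0,\infty)$ to $[0,1)$.

LSE $i\in\{1,\dots,N\}$ has a private value $c_i$ per unit. A day ahead, it is promised $x_i\ge0$ units and pays $p_i$. After $w$ is observed, it is left short by $y_i$ units, where
\begin{equation}\label{eq:feas}
0\le y_i\le x_i,\qquad \sum_{i=1}^N y_i=\Big(\sum_{i=1}^N x_i-w\Big)^+ .
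\end{equation}
The generator pays it $\pi_iy_i$, which makes it whole, so its utility is $c_ix_i-p_i$. The penalties are public and satisfy $0<\pi_1<\dots<\pi_N$. We put $c_0=\pi_0=0$; the index $0$ stands for not selling.

Values and bids are called \emph{admissible} if $0\le c_i<\pi_i$ for $1\le i\le N$, and we consider only these. The upper bound is needed for an optimum to exist: if $c_i\ge\pi_i$, any plan is improved by promising LSE $i$ one more unit, served only from spare output.

\subsection{Requirements on the Auction}
A mechanism maps each bid vector to an allocation $x^*$, a shortfall rule $y^*$ and payments $p^*$. If LSE $i$ has value $c_i$ and bids $s$ while the others bid $c_{-i}$, its utility is
\[
U_i(s,c_{-i})=c_ix_i^*(s,c_{-i})-p_i^*(s,c_{-i}).
\]
The generator's expected profit is
\[
U_0=\sum_{i=1}^N R_i,\qquad R_i=p_i^*-\pi_i\E[y_i^*].
\]

\begin{definition}
The mechanism is \emph{efficient} if $(x^*,y^*)$ maximizes $W(x,y)=c\cdot x-\E[\pi\cdot y]$ subject to $x\ge0$ and \eqref{eq:feas}.
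\end{definition}

\begin{definition}
It is \emph{truthful} (incentive compatible in dominant strategies) if $U_i(c_i,c_{-i})\ge U_i(s,c_{-i})$ for all $i$ and all admissible $c_i$, $s$ and $c_{-i}$.
\end{definition}

\begin{definition}
It is \emph{individually rational} if $U_i(c_i,c_{-i})\ge0$ for all $i$, and \emph{budget balanced} if $U_0\ge0$, at every admissible $c$.
\end{definition}

\subsection{Solution Approach}
For a layer $t\ge0$, define the \emph{scores}
\[
b_i(t)=c_i-\pi_iF(t),\qquad 0\le i\le N.
\]
Note that $b_0=0$. The \emph{winner} of layer $t$ is the index with the highest score, with ties going to the smallest index. Let $A_i$ be the set of layers won by $i$. We write $|A|$ for the length of $A$, and integrals with no variable shown are with respect to $t$.

\section{Optimal Allocation and Shortfall}\label{sec:alloc}
For $1\le i\le N$ let
\[
\rho_i=\frac{c_i-c_{i-1}}{\pi_i-\pi_{i-1}},
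\]
and let $\rho_{N+1}=0$. The following condition is needed only for the closed forms.

\begin{assumption}\label{as:reg}
$1>\rho_1>\rho_2>\dots>\rho_N>0$.
\end{assumption}

Such bids are admissible, since $c_i=\sum_{j\le i}\rho_j(\pi_j-\pi_{j-1})$. For them we put $q_i=F^{-1}(\rho_i)$, so that $q_1>\dots>q_{N+1}=0$, and $q_0=\infty$.

Assumption~\ref{as:reg} is the condition $\alpha_i<c_i<\beta_i$ of \cite{DG}, with a misprint corrected. The lower bound there says $\rho_i>\rho_{i+1}$. The upper bound says $\rho_N<1$ for $i=N$, but as printed it says $\rho_{i+1}>1$ for $i<N$, which is contradictory when $N\ge2$. We read it as $\rho_i<1$ for every $i$. This gives exactly the bids for which their allocation formula, \eqref{eq:x} below, is defined and positive.

Given $x\ge0$, let $\varphi_i=x_i+\dots+x_N$, $\varphi_{N+1}=0$ and $\varphi_0=\infty$. The blocks
\[
I_i(x)=[\varphi_{i+1},\varphi_i),\qquad 0\le i\le N,
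\]
partition $[0,\infty)$. They stack the promises with the highest penalty at the bottom. The next theorem contains Theorem~1 of \cite{DG}.

\begin{theorem}\label{thm:alloc}
For every $x\ge0$ and every $w$, the cheapest shortfall satisfying \eqref{eq:feas} is
\begin{equation}\label{eq:y}
y_i^*=\big|I_i(x)\cap[w,\infty)\big|.
\end{equation}
That is, $y^*=(x_1,\dots,x_{k-1},\varphi_k-w,0,\dots,0)$ if $w\in I_k(x)$ with $k\ge1$, and $y^*=0$ if $w\in I_0(x)$.

For admissible bids, the unique optimal allocation is $x_i^*=|A_i|$. Under Assumption~\ref{as:reg}, $A_i=[q_{i+1},q_i)$, so that
\begin{equation}\label{eq:x}
x_i^*=F^{-1}(\rho_i)-F^{-1}(\rho_{i+1})>0,\quad 1\le i\le N.
\end{equation}
\end{theorem}

The two subsections below prove the theorem.

\subsection{Stage 2: Curtailing from the Top}
The vector $y^*$ is feasible, because $I_1(x),\dots,I_N(x)$ have lengths $x_1,\dots,x_N$ and partition $[0,\varphi_1)$. Let $y$ be feasible and let $w\in I_k(x)$. Since $y$ and $y^*$ have the same sum,
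\[
\pi\cdot(y-y^*)=\sum_{i=1}^N(\pi_i-\pi_k)(y_i-y_i^*).
\]
Every term is nonnegative, because $y_i\le x_i=y_i^*$ for $i<k$ and $y_i\ge0=y_i^*$ for $i>k$. Hence $y^*$ is optimal. Equality forces $y_i=y_i^*$ for $i\ne k$, and then $y=y^*$.

\subsection{Stage 1: Awarding the Layers}
Taking expectations in \eqref{eq:y} gives
\begin{equation}\label{eq:Ey}
\E[y_i^*]=\int_{I_i(x)}\Prob\{w\le t\}\,dt=\int_{I_i(x)}F .
\end{equation}
Therefore
\begin{equation}\label{eq:W}
W(x,y^*)=\sum_{i=0}^N\int_{I_i(x)}b_i\;\le\;\int_0^\infty\max_{0\le j\le N}b_j .
\end{equation}
For $i>j$ the difference $b_i-b_j$ is strictly decreasing. Two scores thus tie at most once, so equality holds in \eqref{eq:W} exactly when $I_i(x)=A_i$ for all $i$, up to null sets. For the same reason, the winning index never rises with $t$. It is $0$ for large $t$, because $b_i(t)\to c_i-\pi_i<0$ for $i\ge1$. So $A_N,\dots,A_1,A_0$ are consecutive intervals, some possibly empty, and only $A_0$ is unbounded. Up to endpoints, they are the blocks of exactly one allocation, namely $x_i^*=|A_i|$.

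Now let Assumption~\ref{as:reg} hold. The difference
\[
b_j(t)-b_{j-1}(t)=(\pi_j-\pi_{j-1})\big(\rho_j-F(t)\big)
\]
is positive exactly when $t<q_j$. Hence on $[q_{i+1},q_i)$,
\begin{equation}\label{eq:peak}
b_0<\dots<b_{i-1}<b_i\ge b_{i+1}\ge\dots\ge b_N .
\end{equation}
Thus $A_i=[q_{i+1},q_i)$, and Theorem~\ref{thm:alloc} is proved.

\section{Pricing the Layers}\label{sec:price}
For $1\le i\le N$, define
\[
m_i(t)=\max_{0\le j\le N,\;j\ne i}b_j(t),\qquad
\tau_i(t)=\pi_iF(t)+m_i(t).
\]
LSE $i$ wins layer $t$ if it bids more than $\tau_i(t)$, and loses it if it bids less. This threshold does not depend on its own bid, and we use it as the price of the layer.

To state the closed form, let $G(z)=\int_0^z uf(u)\,du$. Under Assumption~\ref{as:reg}, put for $i<N$
\[
\bar\rho_i=\frac{c_{i+1}-c_{i-1}}{\pi_{i+1}-\pi_{i-1}},\qquad r_i=F^{-1}(\bar\rho_i).
\]
As $\bar\rho_i$ is a weighted mean of $\rho_i$ and $\rho_{i+1}$, we have $q_{i+1}<r_i<q_i$. The next theorem contains Theorem~5 of \cite{DG}.

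\begin{theorem}\label{thm:pay}
On admissible bids, the allocation of Theorem~\ref{thm:alloc} with the payments
\begin{equation}\label{eq:p}
p_i^*=\int_{A_i}\tau_i
\end{equation}
is truthful. Under Assumption~\ref{as:reg}, these are the payments of \cite{DG}: for $i<N$,
\begin{align}
p_i^*={}&c_ix_i^*+(\pi_{i+1}-\pi_{i-1})G(r_i)\nonumber\\
&-(\pi_{i+1}-\pi_i)G(q_{i+1})-(\pi_i-\pi_{i-1})G(q_i),\label{eq:pi}\\
p_N^*={}&c_Nx_N^*-(\pi_N-\pi_{N-1})G(q_N).\label{eq:pN}
\end{align}
\end{theorem}

\begin{IEEEproof}
If the bid $s$ wins the set of layers $A$, then
\begin{equation}\label{eq:U}
U_i(s,c_{-i})=\int_A(c_i-\tau_i)\;\le\;\int_0^\infty(c_i-\tau_i)^+ .
\end{equation}
The right side does not depend on $s$. The bid $s=c_i$ attains it, since it wins every layer with $\tau_i<c_i$ and none with $\tau_i>c_i$. Appendix~\ref{app:pay} evaluates \eqref{eq:p}.
\end{IEEEproof}

A deviation may take the bids outside Assumption~\ref{as:reg}. Theorem~\ref{thm:pay} keeps the allocation efficient in that case. One may instead continue to apply the closed forms to the deviating LSE, as is done in \cite{DG}. Appendix~\ref{app:pay} shows that \eqref{eq:U} covers this convention too.

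\subsection{Individual Rationality}
Theorem~7 of \cite{DG} needs no further work.

\begin{theorem}\label{thm:ir}
On admissible bids, the mechanism is individually rational.
\end{theorem}

\begin{IEEEproof}
A truthful LSE receives the right side of \eqref{eq:U}, which is nonnegative.
\end{IEEEproof}

\subsection{Budget Balance and Profit}
On each layer sold, the generator keeps the second-highest score in expectation.

\begin{theorem}\label{thm:bb}
For admissible bids,
\begin{equation}\label{eq:R}
R_i=\int_{A_i}m_i\ge0,\qquad 1\le i\le N,
\end{equation}
so the mechanism is budget balanced. If at least two bids are positive, then $U_0>0$.
\end{theorem}

\begin{IEEEproof}
Subtract $\pi_i$ times \eqref{eq:Ey}, taken at $x=x^*$, from \eqref{eq:p}, and note that $m_i\ge b_0=0$. If two bids are positive, then two scores are positive near $t=0$. Those layers are sold, and their second-highest score is positive.
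\end{IEEEproof}

In particular, $U_0>0$ under Assumption~\ref{as:reg} when $N\ge2$. This gives Lemma~10 of \cite{DG}, with no separate hypothesis on the ratios $c_i/\pi_i$. The restriction $N\ge2$ is not stated there but is necessary, since \eqref{eq:R} gives $U_0=0$ for $N=1$.

The explicit profit bound also follows from \eqref{eq:R}.

\begin{theorem}\label{thm:bound}
Under Assumption~\ref{as:reg}, for $i<N$,
\[
R_i\ge(c_i-\pi_i\rho_i)x_i^*+\pi_{i-1}(\rho_i-\bar\rho_i)(r_i-q_{i+1}).
\]
If in addition $F$ is convex on $(0,x_N^*)$, then
\[
R_N\ge\big(c_{N-1}-\tfrac12\pi_{N-1}\rho_N\big)x_N^*,
\]
and $U_0$ is at least the sum of these $N$ bounds.
\end{theorem}

\begin{IEEEproof}
Use $m_i\ge b_{i-1}$ in \eqref{eq:R}; the details are in Appendix~\ref{app:bound}.
\end{IEEEproof}

These are the bounds of Theorem~8 and Lemma~9 of \cite{DG}. To match the notation there, note that $F(\varphi_i)=\rho_i$ at $x^*$, that their $\alpha_i$ equals $c_{i-1}+(\pi_i-\pi_{i-1})\bar\rho_i$, and hence that
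\begin{align*}
\rho_i-\bar\rho_i&=\frac{c_i-\alpha_i}{\pi_i-\pi_{i-1}},\\
c_{N-1}-\tfrac12\pi_{N-1}\rho_N&=\frac{c_{N-1}\pi_N-\frac12(c_N+c_{N-1})\pi_{N-1}}{\pi_N-\pi_{N-1}} .
\end{align*}

\section{Numerical Example}\label{sec:ex}
Let $F(t)=1-e^{-t}$, $c=(3,4)$ and $\pi=(4,8)$. The scores are $b_1=4e^{-t}-1$ and $b_2=8e^{-t}-4$, and the layers are awarded as follows.
\begin{center}
\begin{tabular}{cccc}
\hline
Layers & Winner & Runner-up & Price of layer\\
\hline
$[0,\ln(4/3))$ & 2 & 1 & $7-4e^{-t}$\\
$[\ln(4/3),\ln2)$ & 1 & 2 & $4e^{-t}$\\
$[\ln2,\ln4)$ & 1 & 0 & $4-4e^{-t}$\\
$[\ln4,\infty)$ & 0 & 1 & unsold\\
\hline
\end{tabular}
\end{center}
The lengths give $x^*=(\ln3,\ln\frac43)$. Integrating the prices gives $p^*=(4\ln2,\,7\ln\frac43-1)$, in agreement with \eqref{eq:pi} and \eqref{eq:pN} for $G(z)=1-(1+z)e^{-z}$. Integrating the runner-up's score over the sold layers gives $U_0=3-\ln\frac{27}{4}\approx1.09$.

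\section{Conclusion}\label{sec:con}
With linear values and known, distinct penalties, the shortfall-penalty auction is a family of second-price auctions, one for each layer of output. On admissible bids it is efficient because the highest score wins. It is truthful and individually rational because each LSE buys just the layers it wants, at prices it cannot move. It is budget balanced in expectation because the second-highest score on a sold layer is never negative. The regularity condition of Dakhil and Gupta serves only to ensure that every LSE wins some layers and that its runner-up is a neighboring index, which is what produces their closed forms.

\appendices
\section{Proof of the Formulas in Theorem~\ref{thm:pay}}\label{app:pay}
For $z\ge0$,
\[
G(z)=\int_0^z\Prob\{t<w\le z\}\,dt=\int_0^z\big(F(z)-F(t)\big)\,dt .
\]
If the scores $b_j$ and $b_k$ meet at $z$, then $b_j-b_k=(\pi_j-\pi_k)(F(z)-F)$, and so
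\begin{equation}\label{eq:area}
\int_0^z(b_j-b_k)=(\pi_j-\pi_k)G(z).
\end{equation}
By \eqref{eq:p}, $c_ix_i^*-p_i^*=\int_{A_i}(b_i-m_i)$.

On $A_N=[0,q_N)$, \eqref{eq:peak} gives $m_N=b_{N-1}$, and \eqref{eq:area} yields \eqref{eq:pN}.

For $i<N$, \eqref{eq:peak} gives $m_i=\max(b_{i-1},b_{i+1})$ on $A_i$. This maximum is $b_{i+1}$ below $r_i$ and $b_{i-1}$ above it. Hence
\begin{align*}
c_ix_i^*-p_i^*
&=\int_{q_{i+1}}^{r_i}(b_i-b_{i+1})+\int_{r_i}^{q_i}(b_i-b_{i-1})\\
&=\int_0^{q_{i+1}}(b_{i+1}-b_i)+\int_0^{q_i}(b_i-b_{i-1})\\
&\qquad-\int_0^{r_i}(b_{i+1}-b_{i-1}).
\end{align*}
In each of the last three integrals the two scores meet at the upper limit, so \eqref{eq:area} yields \eqref{eq:pi}.

{\it Remark:} Suppose a deviating LSE $i$ is instead treated by \eqref{eq:x}, \eqref{eq:pi} and \eqref{eq:pN} whenever $0\le\rho_{i+1}<\rho_i<1$, and receives and pays nothing when $\rho_i\le\rho_{i+1}$. Replace $m_i$ everywhere by $\max(b_{i-1},b_{i+1})$, or by $b_{N-1}$ if $i=N$. The set $\{b_i>m_i\}$ is then $[q_{i+1},q_i)$, up to an endpoint, in the first case and empty in the second. By the calculation above, the payment is again the integral of $\tau_i$ over this set. The new $\tau_i$ is still independent of the LSE's own bid, so \eqref{eq:U} shows that no such deviation is profitable.

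\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}
We have $m_i\ge b_{i-1}=(c_i-\pi_i\rho_i)+\pi_{i-1}(\rho_i-F)$. By \eqref{eq:R},
\[
R_i\ge(c_i-\pi_i\rho_i)x_i^*+\pi_{i-1}\int_{q_{i+1}}^{q_i}(\rho_i-F).
\]
The integrand is nonnegative. For $i<N$ it is at least $\rho_i-\bar\rho_i$ on $[q_{i+1},r_i]$, which gives the first bound.

For $i=N$ we have $q_N=x_N^*$. Convexity and continuity give $F(t)\le\rho_Nt/q_N$ on $[0,q_N]$, so the integral is at least $\frac12\rho_Nx_N^*$. Since $c_N-\pi_N\rho_N=c_{N-1}-\pi_{N-1}\rho_N$, the second bound follows. Summing over $i$ bounds $U_0$.

\end{document}
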